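# Tight Condition Numbers for Identifiable Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model with hidden confounders is globally identifiable if its covariance matrix always determines its coefficients. The graphs with this property have been characterized, but the characterization does not say how accurately the covariance matrix must be known. We answer this question up to constant factors in the exponent. For $n$ variables whose covariance matrix has condition number at most $\kappa$, the worst-case condition number of coefficient recovery is $\kappa^{\Theta(n^2)}$, and so is the worst-case sample complexity. This holds for every fixed $\kappa>1$, so it persists when the observed variables are nearly uncorrelated. More precisely, the rate is $\kappa^{\Theta(nr)}$ over graphs of depth at most $r$, a parameter computable in polynomial time. If covariances also stay bounded under interventions, the depth alone governs each individual graph: for $r\ge2$ and $\kappa$ at least polynomial in $n$, its condition number is $\kappa^{\Theta(r)}$. The upper bounds rest on a determinant that never increases during identification. The lower bounds compare pairs of valid models and therefore apply to every recovery method.

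## 1 Introduction

Linear structural equation models are a standard tool for inferring causal effects from observational data. A directed edge represents a direct effect, and a bidirected edge represents an unobserved common cause. The first question about such a model is whether the covariance matrix determines the direct effects. Drton et al. (2011) characterized the graphs for which it does so at every parameter value. These graphs are called *globally identifiable*.

In applications, the covariance matrix is estimated from samples or read from a rounded table. Identifiability is then useful only if small errors in this matrix lead to small errors in the effects. In ordinary regression, an analyst checks this by inspecting the condition number of the covariance matrix. It is natural to ask how much the same check guarantees under confounding.

Schulman and Srivastava (2016) introduced condition numbers to causal identification in discrete models. Sankararaman et al. (2019, 2020) posed the problem for linear models. They proved polynomial bounds for bow-free graphs under assumptions that include a form of diagonal dominance, and they showed that no bound holds for bow-free graphs in general. Global identifiability excludes the parameter values at which identification fails, so one can hope for a bound without further assumptions. To our knowledge, its order of growth has remained open.

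In this paper, we determine that order. The quantities that control it are the covariance matrices of the system under interventions. They can be exponentially larger than the observed covariance matrix, and a single large interventional variance can amplify an error linearly many times.

### 1.1 Our Contributions

**An upper bound for all globally identifiable graphs.** We analyze a recovery algorithm that runs in $r\le n/2$ rounds, where $r$ is the depth of the graph. One round can raise the condition number of the working matrix to a power, which suggests doubly exponential growth. We rule this out by showing that the smallest eigenvalue stays at least one while the determinant never increases. The resulting bound is $\kappa(3\kappa^{3n/2})^r$ (Theorem 1). It requires no assumption on degrees or on the strength of effects.

**A characterization for each graph.** Suppose that all interventional covariance matrices are also bounded by $\kappa$. Then every graph of depth $r\ge2$ has condition number between $\kappa^{r/16}$ and $\kappa^{3r}$ once $\kappa\ge n^{32}$ (Theorem 2).

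**A matching worst-case lower bound.** Without that assumption, we construct two models whose coefficients differ by one and whose covariance matrices are at distance $\kappa^{-\Omega(nr)}$ (Theorem 3). Thus $\Theta(n^2\log\kappa)$ bits of input precision and $\kappa^{\Theta(n^2)}$ samples are necessary and sufficient in the worst case.

### 1.2 Related Works

**Identification in linear models.** Brito and Pearl (2002) and Foygel et al. (2012) give conditions for identification at almost every parameter value. We use the global criterion of Drton et al. (2011). The algorithm we analyze is the Gaussian form of the component algorithm of Tian and Pearl (2002). Its use in linear models is due to Tian (2005), Drton and Weihs (2016), and Shpitser et al. (2018). Our contribution is its quantitative analysis and the lower bounds.

**Stability of linear models.** Sankararaman et al. (2019) treat bow-free paths, and Sankararaman et al. (2020) treat bow-free graphs with a degree bound. They measure errors entrywise and relatively, and their positive results concern restricted parameter regions. We use a normwise error and allow every model with a well-conditioned covariance matrix.

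**Stability of discrete models.** Schulman and Srivastava (2016) exhibit a condition number of $\Omega(\exp(n^{0.49}))$. Gordon et al. (2021) and Bhattacharyya et al. (2021) bound error propagation when confounded components are small, and Bellot (2026) studies sensitivity to shifts in total variation. Bounds on the pointwise relative error of a probability table do not transfer to our setting, since the log-ratio of two distinct Gaussian densities is unbounded.

### 1.3 Organization

Section 2 defines the depth and the condition number. Section 3 presents the algorithm and its error analysis. Section 4 treats individual graphs, and Section 5 establishes the worst-case rate. All proofs appear in the appendix.

## 2 Preliminaries

### 2.1 A Motivating Example: A Chain of Instruments

A mixed graph $G$ has nodes $1,\dots,n$, directed edges $j\to i$ with $j<i$, and bidirected edges $i\leftrightarrow j$. A *model* on $G$ is a system
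$$X=BX+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega).$$
Here $B_{ij}=0$ unless $j\to i$, the matrix $\Omega$ is positive definite, and $\Omega_{ij}=0$ for $i\ne j$ unless $i\leftrightarrow j$. The covariance matrix of $X$ is $\Sigma=(I-B)^{-1}\Omega(I-B)^{-\top}$. The graph is *globally identifiable* if $(B,\Omega)\mapsto\Sigma$ is injective.

**Example 1 (The ladder).** The ladder with $\ell$ pairs has ordered nodes $P_1,Q_1,\dots,P_\ell,Q_\ell$. It has the edges $P_j\to Q_j$, a directed edge from $Q_j$ to every later node, and a bidirected edge from $P_j$ to every later node except $Q_j$. On its first $2m+1$ nodes, let
$$P_j=a_j+2z_{j+1},\qquad Q_j=P_j+z_j\quad(j\le m),\qquad P_{m+1}=a_{m+1}+\theta z_1,$$
where $z_{m+1}=0$ and the other $a_j,z_j$ are independent standard Gaussians. Since $z_1=\sum_{j\le m}(-2)^{j-1}(Q_j-a_j)$, the direct effect of $Q_m$ on $P_{m+1}$ is $(-2)^{m-1}\theta$. For $|\theta|\le1$, the covariance matrix has bounded condition number and differs by $O(|\theta|)$ from its value at $\theta=0$.

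The example shows exponential sensitivity. We will see that the worst case is much larger.

**Notation.** We write $|x|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator norm, the Frobenius norm and the largest absolute entry. The coordinate vectors are $\mathbf e_v$, and $G[T]$ is the subgraph induced by $T$. Every node is its own ancestor. The *whitening factor* of a positive definite $S$ is the unique lower triangular $M$ with positive diagonal and $MSM^\top=I$.

If an intervention sets all variables outside $T$ to zero, the remaining variables become
$$X[T]=(I-B_{TT})^{-1}\varepsilon_T .$$
We denote their covariance matrix by $\Sigma[T]$.

### 2.2 Global Identifiability and Depth

**Definition 1 (Depth).** Fix a node $v$, and let $T_1$ be its set of ancestors. Given $T_i$, let $H_i$ be the bidirected component of $v$ in $G[T_i]$, and let $T_{i+1}$ be the set of ancestors of $v$ in $G[H_i]$. The *depth* of $v$ is the least $r\ge0$ with $T_{r+1}=\{v\}$, or $\infty$ if there is none. The depth of $G$ is the largest depth of a node.

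Drton et al. (2011) prove that $G$ fails to be globally identifiable exactly when there is a set $A$ of at least two nodes such that $G[A]$ is connected by bidirected edges and all its nodes are ancestors, within $G[A]$, of one node $v$. Such a set is contained in every $T_i$ for this $v$. Conversely, a sequence $T_i$ that never reaches $\{v\}$ stalls at such a set. Hence $G$ is globally identifiable exactly when its depth is finite.

In that case, both steps remove a node in every round before the last. The depth is therefore at most $n/2$. In the ladder, each round removes the first remaining pair, so the ladder with $\ell$ pairs has depth $\ell$.

### 2.3 Condition Numbers

We measure input error by
$$d(\Sigma,\Sigma')=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F .$$
This quantity is unchanged when the same invertible linear map is applied to both random vectors. If $I\preceq\Sigma\preceq\kappa I$, then $d\le\|\Sigma-\Sigma'\|_F\le\kappa d$. For a standard Gaussian vector $g$ and an invertible $L$, invariance also gives
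$$d\bigl(\operatorname{Cov}(Lg),\ \operatorname{Cov}(L(I+\mathbf e_vu^\top)g)\bigr)\le 2|u|+|u|^2. \tag{1}$$

**Definition 2 (Condition number).** Let $\mathcal M(G,\kappa)$ be the set of models on $G$ with $I\preceq\Sigma\preceq\kappa I$. Define
$$\operatorname{cond}(G,\kappa)=\sup\frac{\|B-B'\|_{\max}}{d(\Sigma,\Sigma')},$$
where the supremum is over distinct models in $\mathcal M(G,\kappa)$. A model in this set is *stable* if $\Sigma[T]\preceq\kappa I$ for every $T$. We write $\operatorname{cond}_{\rm st}(G,\kappa)$ for the supremum over stable models.

Multiplying $X$ by a scalar changes neither $B$ nor $d$, so the lower limit $I$ is a normalization. If $G$ is not globally identifiable, both condition numbers are infinite for large $\kappa$.

## 3 A Recovery Method and Its Error Propagation

### 3.1 Recovering the Coefficients

Algorithm 1 follows the sets of Definition 1. It maintains a matrix $\Pi$ that expresses the intervened variables in terms of the observed ones, together with their covariance matrix $S$. It is defined for every positive definite input and uses $O(n^4(r+1))$ arithmetic operations.

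> **Algorithm 1: Coefficient Recovery**
>
> **Input:** a graph of finite depth and a positive definite matrix $\Sigma$.
>
> For each node $v$:
> 1. Let $T$ be the ancestors of $v$. Set $S\gets\Sigma_{TT}$, and let $\Pi$ consist of the rows $T$ of $I$.
> 2. While $T\ne\{v\}$:
>    - *Component step.* Let $H$ be the bidirected component of $v$ in $G[T]$, and let $M$ be the whitening factor of $S$. Set $\Pi\gets M_{HH}^{-1}M_{HT}\Pi$, $\ S\gets M_{HH}^{-1}M_{HH}^{-\top}$ and $T\gets H$.
>    - *Ancestor step.* Replace $T$ by the ancestors of $v$ in $G[T]$. Keep the corresponding rows of $\Pi$ and principal submatrix of $S$.
> 3. Set row $v$ of $\widehat B$ to $\mathbf e_v^\top-\Pi$.
>
> **Output:** $\widehat B(\Sigma)$.

Here and below, $M_{HH}^{-1}$ is the inverse of the submatrix $M_{HH}$.

**Proposition 1.** *If $\Sigma$ is the covariance matrix of a model on $G$, then $\Pi X=X[T]$ and $S=\Sigma[T]$ after every step. In particular, $\widehat B(\Sigma)=B$.*

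### 3.2 Bounding the Error

The next proposition limits the growth of the working matrix.

**Proposition 2.** *For any input $\Sigma\succeq I$, every step maintains $S\succeq I$ and*
$$\|\Pi\|^2\le\|S\|\le\det S\le\det\Sigma .$$

Thus every globally identifiable model with $\Sigma\succeq I$ satisfies $1+\sum_jB_{vj}^2\le\det\Sigma$ at each node $v$.

**Proposition 3.** *Let $G$ have depth $r$. Suppose that the runs on $\Sigma,\Sigma'\succeq I$ both satisfy $\|S\|\le D$ throughout. Then*
$$\|\widehat B(\Sigma)-\widehat B(\Sigma')\|_{\max}\le(3D^{3/2})^r\,\|\Sigma-\Sigma'\|_F .$$

When $I\preceq\Sigma\preceq\kappa I$, Proposition 2 allows $D=\kappa^n$. Together with Proposition 1 and $\|\Sigma-\Sigma'\|_F\le\kappa d$, this proves our first theorem.

**Theorem 1.** *Let $G$ have $n$ nodes and finite depth $r$. On $\{I\preceq\Sigma\preceq\kappa I\}$, the map $\widehat B$ is $(3\kappa^{3n/2})^r$-Lipschitz from $\|\cdot\|_F$ to $\|\cdot\|_{\max}$. Consequently,*
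$$\operatorname{cond}(G,\kappa)\le\kappa\,(3\kappa^{3n/2})^r .$$

## 4 Conditioning of Individual Graphs

For stable models, Proposition 3 applies with $D=\kappa$, and the number of nodes disappears from the bound. The remaining dependence on depth is necessary on every graph.

**Theorem 2.** *Let $G$ have $n$ nodes and finite depth $r\ge1$. Then $\operatorname{cond}_{\rm st}(G,\kappa)\le\kappa(3\kappa^{3/2})^r$. If $\kappa\ge n^8$, then also*
$$\operatorname{cond}_{\rm st}(G,\kappa)\ge\frac1{3n}\Bigl(\frac{\kappa^{1/4}}{n^2}\Bigr)^{r-1}.$$
*In particular, $\kappa^{r/16}\le\operatorname{cond}_{\rm st}(G,\kappa)\le\kappa^{3r}$ whenever $r\ge2$ and $\kappa\ge n^{32}$.*

A sparse graph may admit many identification formulas. Theorem 2 shows that none of them avoids the cost of its depth.

## 5 Worst-Case Conditioning

We now show that the additional factor $n$ in the exponent of Theorem 1 is necessary. By Proposition 2, the working matrix can have only a bounded number of eigenvalues of size $\kappa^{\Omega(n)}$. A matching construction must therefore draw on the same large eigenvalue many times.

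### 5.1 Reusing One Large Variance

**Proposition 4.** *There are absolute constants $C,s_0$ such that the following holds for all integers $k\ge4$ and all $s\ge s_0$. The ladder with $2k+1$ pairs has two models that differ by one in some coefficient and whose covariance matrices satisfy*
$$S\succeq I,\qquad \det S\le C^ks^2,\qquad \|S-S'\|_F\le s^{-k/4}.$$

The construction alternates two kinds of pairs. One kind multiplies an error by $s$, but leaves it aligned with a large common factor, where the next such pair would absorb it. The other kind converts this error into a change in the variance of a separate noise variable. It can then be multiplied by $s$ again.

### 5.2 Hiding Large Variances

The matrix $S$ above is ill-conditioned. We next realize it as an interventional covariance matrix of a well-conditioned system.

**Lemma 1.** *For each $\tau_0>1$ there is a constant $C$ such that, for all $\tau\ge\tau_0$ and $\sigma\ge1$, some unit lower triangular matrix $M$ of even order at most $C(1+\log\sigma/\log\tau)$ satisfies*
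$$\|M\|\le\tau,\qquad\|M^{-1}\|\le\tau,\qquad\|M_{HH}^{-1}\|\ge\sigma,$$
*where $H$ is the set of odd indices.*

For large $\tau$, this describes the familiar situation of an unstable system held steady by a controller, which an intervention switches off. For $\tau$ near one, we use Hilbert's inequality. The lemma gives a converse to the determinant bound of Proposition 2.

**Proposition 5.** *For each $\kappa_0>1$ there is a constant $C$ such that the following holds for all $\kappa\ge\kappa_0$. Let $G$ have $p$ nodes and finite depth $r$. Suppose that two models on $G$ have covariance matrices $S\succeq I$ and $S'$, with $\|S-S'\|_F\le1/C$. Then $G$ extends to a graph $G^+$ of depth at most $r+1$ with at most*
$$C\bigl(p+\log\det S/\log\kappa\bigr)$$
*nodes. Moreover, there are two models in $\mathcal M(G^+,\kappa)$ that retain the respective coefficients on $G$ and satisfy $d(\Sigma,\Sigma')=\|S-S'\|_F$.*

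### 5.3 Lower Bound and Sample Complexity

Combining the two propositions with $s=\kappa^{\Theta(n)}$ yields the main result.

**Theorem 3.** *For each $\kappa_0>1$ there are constants $c,C,n_0>0$ such that the following holds for all $\kappa\ge\kappa_0$, $n\ge n_0$ and $1\le r\le n/2$. Some graph $G$ with $n$ nodes and depth at most $r$ has two models in $\mathcal M(G,\kappa)$ with*
$$\|B-B'\|_{\max}\ge1,\qquad d(\Sigma,\Sigma')\le\kappa^{-cnr}.$$
*Consequently, over graphs with $n$ nodes and depth at most $r$,*
$$\kappa^{cnr}\le\max_G\operatorname{cond}(G,\kappa)\le\kappa^{Cnr}.$$
*Over all globally identifiable graphs on $n$ nodes, the maximum is $\kappa^{\Theta(n^2)}$.*

Because the coefficients are separated by a constant, the theorem also has a statistical consequence. For the confidence intervals below, we relax the set of compatible models by the estimation error and bound the range of each effect through a Lipschitz constant, as Gong et al. (2023) do for models described by densities.

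**Corollary 1.** *Let $G$ have $n$ nodes and depth at most $r$. From $N$ independent samples of a model in $\mathcal M(G,\kappa)$, one can form intervals of length at most $10n\kappa(3\kappa^{3n/2})^r/\sqrt N$ that cover all coefficients with probability at least $0.9$. In the range of Theorem 3, the worst-case number of samples needed to estimate all coefficients within $1/3$, with probability $0.9$, is $\kappa^{\Theta(nr)}$.*

**Remark 1.** The hard models have exponentially large interventional variances, and Proposition 3 shows that this is unavoidable. Taking $\kappa=1.01$ shows that such variances are compatible with an observed covariance matrix within one percent of the identity.

## 6 Conclusions

We determined the worst-case conditioning of globally identifiable linear models up to constants in the exponent. A well-conditioned covariance matrix guarantees a condition number of $\kappa^{O(n^2)}$, and this order is attained. When covariances remain bounded under interventions, the exponent is of the order of the depth on every graph of depth at least two.

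Several questions remain. We have not optimized the constants in the exponents. Our worst-case graphs are dense, and we do not know whether the quadratic exponent persists under bounded degree. It would also be useful to determine the exponent of each individual graph without the stability assumption.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 1

If $A\subseteq T$ contains all its ancestors in $G[T]$, then $X[A]$ is a subvector of $X[T]$. This proves the claim for the initialization and the ancestor steps.

In a component step, $\Omega_{TT}$ has no nonzero entries between $H$ and $T\setminus H$. Its whitening factor $W$ has the same property, since it is obtained by whitening the two blocks separately. By uniqueness, $M=W(I-B_{TT})$. Hence
$$M_{HT}X[T]=W_{HH}\varepsilon_H,\qquad M_{HH}=W_{HH}(I-B_{HH}).$$
It follows that $M_{HH}^{-1}M_{HT}X[T]=X[H]$, and this vector has covariance matrix $M_{HH}^{-1}M_{HH}^{-\top}$.

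At termination, $\Pi X=\varepsilon_v$. Since $\Sigma$ is nonsingular, $\Pi$ is row $v$ of $I-B$. ∎

### A.2 Proof of Proposition 2

Both steps preserve $S=\Pi\Sigma\Pi^\top$, because $M_{HT}SM_{HT}^\top=I$. Suppose that $S\succeq I$ before a step.

Every principal submatrix $S_{AA}$ and its Schur complement are then also $\succeq I$. Their determinants multiply to $\det S$, so $\det S_{AA}\le\det S$. This covers the initialization and the ancestor steps.

In a component step, $M^\top M=S^{-1}$ gives $\|M\|\le1$. Thus $\|M_{HH}\|\le1$, and the new matrix is $\succeq I$. The diagonal entries of $M$ lie in $(0,1]$, so the new determinant satisfies
$$\prod_{i\in H}M_{ii}^{-2}\le\prod_{i\in T}M_{ii}^{-2}=\det S.$$

Finally, $S\succeq I$ implies $\|S\|\le\det S$, and $\Sigma\succeq I$ implies $\Pi\Pi^\top\preceq S$. ∎

### A.3 Proof of Proposition 3

We first bound the change in a whitening factor. Along a segment in $\{S\succeq I\}$, differentiate $MSM^\top=I$. The lower triangular matrix $Y=\dot MM^{-1}$ satisfies $Y+Y^\top=-M\dot SM^\top$. Since $\|Y+Y^\top\|_F^2\ge2\|Y\|_F^2$ and $\|M\|\le1$, we obtain $\|\dot M\|_F\le\|\dot S\|_F/\sqrt2$.

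Now compare the two runs before a component step. Put $\alpha=\|S-S'\|_F$ and $\beta=\|\Pi-\Pi'\|_F$. By integration, $\Delta=M-M'$ satisfies $\|\Delta\|_F\le\alpha/\sqrt2$. Let $K=M_{HH}^{-1}M_{HT}$. In both runs, the matrices $M_{HH}^{-1}$, $K$ and $\Pi$ have norm at most $\sqrt D$. We have
$$K-K'=M_{HH}^{-1}(\Delta_{HT}-\Delta_{HH}K'),\qquad M_{HH}^{-1}-(M'_{HH})^{-1}=-M_{HH}^{-1}\Delta_{HH}(M'_{HH})^{-1}.$$
These differences have Frobenius norms at most $\sqrt2D\alpha$ and $D\alpha/\sqrt2$. After the step, therefore,
$$\alpha_{\rm new}\le\sqrt2D^{3/2}\alpha,\qquad\beta_{\rm new}\le\sqrt D\,\beta+\sqrt2D^{3/2}\alpha .$$
Thus $\alpha+\beta$ grows by a factor of at most $3D^{3/2}$. Ancestor steps do not increase it, and initially it is at most $\|\Sigma-\Sigma'\|_F$. There are at most $r$ component steps. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

The upper bound follows from Propositions 1 and 3 with $D=\kappa$.

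For the lower bound, put $t=\kappa^{1/4}/n^2\ge1$ and fix a node $v$ of depth $r$. Give each node $j\in T_i\setminus T_{i+1}$ the weight $w_j=t^i$, and set $w_v=t^r$.

**Step 1: Directed edges.** For each $j\in T_i\setminus T_{i+1}$, choose a child $\chi(j)\in T_i$. One exists because $j$ is an ancestor of $v$ in $G[T_i]$. Set
$$B_{\chi(j),j}=w_j/w_{\chi(j)}\le1,$$
and set all other coefficients to zero. The chosen edges form a tree directed toward $v$. Therefore
$$w_vX_v=\sum_{j\in T_1}w_j\varepsilon_j. \tag{2}$$
For every $T$, the entries of $(I-B_{TT})^{\pm1}$ have absolute value at most one, so these matrices have norm at most $n$. Following $\chi$ from a node of $T_r\setminus\{v\}$ shows that some coefficient into $v$ equals one.

**Step 2: Bidirected edges.** The sets $H_r\subseteq\dots\subseteq H_1$ are each connected by bidirected edges. Working outward from $H_r$, choose a bidirected spanning tree of $H_1$ that restricts to a spanning tree of every $H_i$. Root it at $v$, and write $\pi(j)$ for the parent of $j$.

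If $j\in T_i$ with $i\ge2$, then its path to $v$ stays in $H_{i-1}\subseteq T_{i-1}$. Hence $w_j/w_l\le t$ whenever $l$ lies on the tree path from $j$ to $v$. For $j\in H_1\setminus T_2$ this inequality is immediate.

With $g$ standard Gaussian, define
$$\varepsilon_l=g_l-\sum_{j:\,\pi(j)=l}\frac{w_j}{w_l}\,g_j\quad(l\in H_1),\qquad\varepsilon_l=g_l\quad(l\notin H_1).$$
Only neighbors in the tree have correlated errors, so this is a model on $G$. For $l\in H_1$, inversion gives $g_l=\sum_j(w_j/w_l)\varepsilon_j$, summed over the subtree rooted at $l$. Writing $\varepsilon=Eg$, we conclude that $\|E^{\pm1}\|\le nt$.

**Step 3: The second model.** The sum in (2) telescopes along the bidirected tree, leaving
$$X_v=g_v+t^{1-r}\sum_{j\in T_1\setminus H_1}g_j .$$
For the second model, set all coefficients into $v$ to zero and put $\varepsilon_v=g_v$. Now $X_v=g_v$, no other variable changes, and the same norm bounds hold. The two models differ by one in a coefficient. By (1), their distance, measured from the second model, is at most $3nt^{1-r}$.

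Both models satisfy $\Sigma\succeq(n^2t)^{-2}I$ and $\Sigma[T]\preceq(n^2t)^2I$ for all $T$. After multiplying $X$ by $n^2t$, both are stable with parameter $(n^2t)^4=\kappa$. This proves the lower bound.

Finally, let $r\ge2$ and $\kappa\ge n^{32}$. Then $n\ge4$, so $t\ge\kappa^{3/16}$ and $3n\le\kappa^{1/16}$. The lower bound is at least $\kappa^{(3r-4)/16}\ge\kappa^{r/16}$, and the upper bound is at most $\kappa^{3r}$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 4

We regard centered jointly Gaussian variables as vectors, with inner product $\langle R,R'\rangle=\mathbb E[RR']$ and norm $|R|$.

**Step 1: Computing a coefficient of the ladder.** For linearly independent $P,Q$, let $z$ be the component of $Q$ orthogonal to $P$. The *sweep* of $(P,Q)$ is the linear map
$$R\longmapsto R-\frac{\langle R,z\rangle}{|z|^2}\,Q .$$
Its values are orthogonal to $z$, and it fixes every vector orthogonal to $z$.

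We claim that any linearly independent variables $P_1,Q_1,\dots,P_\ell,Q_\ell$ follow a model on the ladder. Moreover, the coefficient on $P_\ell\to Q_\ell$ is found by sweeping the first $\ell-1$ pairs in order, each time updating all later variables, and then regressing the updated $Q_\ell$ on the updated $P_\ell$.

The case $\ell=1$ is ordinary regression. In general, let $R$ be the vector of variables after the first pair, and let $R^*=R-\beta Q_1$ be its image under the first sweep. Its coordinates are linearly independent. By induction, $R^*=B^*R^*+\varepsilon^*$ on the shorter ladder. Hence
$$R=B^*R+(I-B^*)\beta Q_1+\varepsilon^* .$$
Take $P_1$ and $z$ as the errors of the first two nodes. Since $z$ is orthogonal to $P_1$ and $\varepsilon^*$, this is a model on the ladder, and the claim follows.

**Step 2: The variables.** Let $\xi$ and all $a_j,b_j,u_j,w_j$ be independent standard Gaussians. For a parameter $\theta$, put $y_1=\theta\xi$ and $y_{j+1}=a_j-w_j$. Define
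$$
\begin{aligned}
P_{2j-1}&=\xi+a_j, & Q_{2j-1}&=P_{2j-1}+y_j+b_j && (1\le j\le k+1),\\
P_{2j}&=s\xi+u_j, & Q_{2j}&=P_{2j}+a_j+w_j && (1\le j\le k).
\end{aligned}
$$
There are $p=4k+2$ variables. Their covariance matrix is $S_\theta=LL^\top+q_\theta q_\theta^\top$, where $q_\theta$ lists the coefficients of $\xi$ and $L$ lists those of the other noises. When $\xi$ is set to zero, the noises are recovered by
$$a_j=P_{2j-1},\quad u_j=P_{2j},\quad w_j=Q_{2j}-P_{2j}-P_{2j-1},\quad b_j=Q_{2j-1}-a_j-y_j .$$
Thus $L$ and $L^{-1}$ have bounded bandwidth and bounded entries, so their norms are bounded by an absolute constant. In particular, the $p$ variables together with $\xi$ are linearly independent for every $\theta$.

For $s\ge1$, we have $|q_0|\le s\sqrt p$ and $|q_\theta-q_0|=|\theta|$. For $0\le\theta\le1$, it follows that
$$S_0\succeq C^{-1}I,\qquad\det S_0\le C^ks^2,\qquad\|S_\theta-S_0\|_F\le3\theta s\sqrt p. \tag{3}$$

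**Step 3: The effect of two sweeps.** Let $\xi_j$ and $\hat y_j$ be the images of $\xi$ and $y_j$ after the first $2j-2$ sweeps. By induction, they lie in the span of $\xi$ and the noises of index less than $j$, and those sweeps fix all noises of index at least $j$. Sweeps subtract only combinations of observed variables, so $\xi_j\ne0$. Write
$$\hat y_j=\eta_j\xi_j+y_j^\perp,\qquad y_j^\perp\perp\xi_j .$$
We show that there are absolute constants $\eta_0\in(0,1)$, $C_1$ and $s_0$ with the following property. If $s\ge s_0$, $j\le k$, $|\eta_j|\le\eta_0$, and
$$\tfrac12\le|\xi_j|\le2,\qquad|y_j^\perp|\le2, \tag{4}$$
then
$$|\xi_{j+1}-\xi_j|\le C_1|\eta_j|,\qquad|y_{j+1}^\perp|\le2,\qquad\frac{s|\eta_j|}{60}\le|\eta_{j+1}|\le C_1s|\eta_j|. \tag{5}$$

For the rest of this step, drop the index $j$. The symbol $O(x)$ denotes a scalar or vector of norm at most an absolute constant times $|x|$, uniformly in $s\ge1$.

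The first pair is $P=\xi+a$ and $Q=P+\eta\xi+y^\perp+b$, where $\xi,a,y^\perp,b$ are mutually orthogonal. Put $h=|\xi|^2/(1+|\xi|^2)\in[1/5,4/5]$. The residual of $Q$ on $P$ is
$$z=\eta\bigl((1-h)\xi-ha\bigr)+y^\perp+b,\qquad1\le|z|^2\le6 .$$
Since $\langle\xi,z\rangle=\eta h=-\langle a,z\rangle$, the sweep sends $\xi$ and $a$ to
$$\xi'=\xi-\beta Q,\qquad a'=a+\beta Q,\qquad\beta=\eta h/|z|^2 .$$
Here $|\eta|/30\le|\beta|\le|\eta|$. Using $\langle a,Q\rangle=1$ and $|Q|=O(1)$, we get
$$|a'|^2=1+2\beta+O(\eta^2),\qquad\langle a',\xi'\rangle=O(\eta). \tag{6}$$
The noises $u,w$ are fixed and remain orthogonal to $\xi'$ and $a'$.

The second pair is now $P'=s\xi'+u$ and $Q'=P'+a'+w$. For small $\eta_0$ we have $|\xi'|\ge1/4$, and the residual is
$$z'=a'+w-\mu(\xi'+u/s),\qquad\mu=\frac{\langle a',\xi'\rangle}{|\xi'+u/s|^2}=O(\eta).$$
Thus $|z'|^2=2+O(\eta)$. By (6),
$$\gamma:=\frac{\langle a'-w,z'\rangle}{|z'|^2}=\frac{|a'|^2-1-\mu\langle a',\xi'\rangle}{|z'|^2}=\beta+O(\eta^2).$$
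Since $z'\perp P'$, we also have $\langle\xi',z'\rangle=-\langle u,z'\rangle/s=\mu/s^2$. Together with $|Q'|=O(s)$, this gives
$$\xi_{j+1}=\xi'+O(\eta/s)=\xi+O(\eta).$$
Consequently,
$$\hat y_{j+1}=a'-w-\gamma(s\xi'+u+a'+w)=-\gamma s\,\xi_{j+1}+(a-w)+O(\eta).$$
Now $a-w\perp\xi$, so $\langle a-w,\xi_{j+1}\rangle=O(\eta)$. We conclude that
$$\eta_{j+1}=-s\bigl(\beta+O(\eta^2)\bigr)+O(\eta),\qquad|y_{j+1}^\perp|\le\sqrt2+O(\eta).$$
This proves (5) for small $\eta_0$ and large $s_0$. We may further require $2C_1\eta_0\le1/2$ and $s_0\ge300/\eta_0$.

**Step 4: Choosing the perturbation.** Each $\eta_j$ is continuous in $\theta$, and $\eta_1=\theta$. At $\theta=0$, all $\eta_j$ vanish by (5). Hence there is a least $\theta^*>0$ at which $\max_{j\le k}|\eta_j|=\eta_0$.

At $\theta^*$, condition (4) holds for all $j\le k+1$ by induction. It holds for $j=1$. If it holds through an index $j\le k$, then (5) shows that $|\eta_i|$ at least doubles at each step. Therefore
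$$|\xi_{j+1}-\xi_1|\le C_1\sum_{i\le j}|\eta_i|\le2C_1\eta_0\le\tfrac12,$$
which, with $|y_{j+1}^\perp|\le2$, gives (4) at $j+1$. It follows that $|\eta_k|=\eta_0$, and so
$$\theta^*\le(60/s)^{k-1},\qquad|\eta_{k+1}|\ge s\eta_0/60\ge5 .$$

By Step 1, the coefficient on the last pair is
$$1+\eta_{k+1}\frac{|\xi_{k+1}|^2}{1+|\xi_{k+1}|^2}.$$
It equals one at $\theta=0$ and differs from one by at least one at $\theta^*$. By continuity, the difference is exactly one at some $\theta\in(0,\theta^*]$.

Multiply $S_0$ and $S_\theta$ by an absolute constant so that the first is $\succeq I$, and call the results $S$ and $S'$. By (3), the determinant bound holds with a larger $C$, and
$$\|S-S'\|_F\le C\sqrt k\,60^k s^{2-k}.$$
For $k\ge4$ and sufficiently large $s_0$, this is at most $s^{-k/4}$. ∎

### C.2 Proof of Lemma 1

Let $Z$ be the $m\times m$ matrix with ones directly below the diagonal and zeros elsewhere. In both cases $M$ has order $2m$.

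**Case 1: $\tau\ge9$.** Put $t=\tau/3\ge\sqrt\tau$. Define $y=Mx$ by
$$y_{2j-1}=x_{2j-1}-t(x_{2j-3}-x_{2j-2}),\qquad y_{2j}=x_{2j}-x_{2j-1},$$
where terms with nonpositive indices are zero. The inverse map is
$$x_{2j-1}=y_{2j-1}-ty_{2j-2},\qquad x_{2j}=y_{2j}+y_{2j-1}-ty_{2j-2}.$$
All absolute row and column sums of $M^{\pm1}$ are at most $3t$, so $\|M^{\pm1}\|\le\tau$. Also $M_{HH}=I-tZ$, whose inverse has an entry $t^{m-1}$. It suffices to take $m=1+\lceil2\log\sigma/\log\tau\rceil$.

**Case 2: $\tau_0\le\tau<9$.** Put $\delta=(2/\pi)\log\tau_0$, and define
$$f(z)=\delta\sum_{i\ge1}\frac{z^i}{i},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Y=f(Z)\otimes J,\qquad M=e^Y .$$
The matrix $Y$ is strictly lower triangular, so $M$ is unit lower triangular.

Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$ (Hardy et al., 1952). Since $Y+Y^\top=(f(Z)-f(Z)^\top)\otimes J$, we obtain $\|Y+Y^\top\|\le\pi\delta$. Differentiating $|e^{tY}x|^2$ in $t$ then gives $\|M^{\pm1}\|\le e^{\pi\delta/2}=\tau_0$.

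Because $J^2=-I$, we have $M_{HH}=\varphi(Z)$ with $\varphi=\cos f$. Each Taylor coefficient $\varphi_i$ is an entry of $M$ for large enough $m$, so $|\varphi_i|\le\tau_0$. The function $\varphi$ vanishes at $z_0=1-e^{-\pi/(2\delta)}\in(0,1)$. For the row vector $x=(1,z_0,\dots,z_0^{m-1})$, indexed from zero,
$$(x\varphi(Z))_j=\sum_{i=0}^{m-1-j}\varphi_iz_0^{i+j}=-\sum_{i\ge m-j}\varphi_iz_0^{i+j}.$$
Each coordinate has absolute value at most $\tau_0z_0^m/(1-z_0)$. Since $|x|\ge1$,
$$\|M_{HH}^{-1}\|\ge\frac{1-z_0}{\tau_0\sqrt m}\,z_0^{-m}.$$
This exceeds $\sigma$ for some $m=O(1+\log\sigma)$, with a constant depending only on $\tau_0$. As $\log\tau<\log9$, the lemma follows. ∎

### C.3 Proof of Proposition 5

Put $\tau=\kappa^{1/8}$ and $\tau_0=\kappa_0^{1/8}$.

**Step 1: The added variables.** Write $S=\sum_{i=1}^p\sigma_i^2u_iu_i^\top$, with orthonormal $u_i$ and $\sigma_i\ge1$. For each $i$, apply Lemma 1 with target $\max\{1,\sigma_i/(\tau_0-1)\}$. Let $M$ be the direct sum of these matrices. Its order is $O(p+\log\det S/\log\kappa)$. Let $H$ and $F$ be its odd and even indices.

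For each $i$, scale a singular vector to obtain a row vector $x_i$, supported on the $i$th block of $H$, with
$$|x_i|\le\tau_0-1,\qquad|x_iM_{HH}^{-1}|^2=\sigma_i^2-1.$$
Then $U=\sum_iu_ix_i$ satisfies
$$\|U\|\le\tau_0-1,\qquad UM_{HH}^{-1}M_{HH}^{-\top}U^\top=S-I. \tag{7}$$
Let $g$ be standard Gaussian, and define
$$A=M^{-1}g,\qquad R=R_0+UA_H .$$
Here $R_0$ is a centered Gaussian vector independent of $g$. Its covariance matrix is $I$ in the first model and $I+S'-S$ in the second. The observed vector is $(A,R)$.

**Step 2: The graph.** Place the nodes $H\cup F$ before those of $G$. Give each node of $F$ an incoming edge from every earlier node and an outgoing edge to every later node. Join each node of $H$ by bidirected edges to all other nodes of $H$ and to all nodes of $G$. This defines $G^+$.

Nodes of $F$ have no bidirected edges, and nodes of $H$ have children only in $F$. Hence every added node has depth at most one. For a node $v$ of $G$, the first round removes $F$ and then $H$, leaving exactly the ancestors of $v$ in $G$. Thus $G^+$ has depth at most $r+1$.

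**Step 3: The structural equations.** For $f\in F$, row $f$ of $MA=g$ expresses $A_f$ through earlier variables, with error $g_f$. The rows in $H$ give
$$A_H=\Gamma A_F+\varepsilon_H,\qquad\Gamma=-M_{HH}^{-1}M_{HF},\qquad\varepsilon_H=M_{HH}^{-1}g_H. \tag{8}$$
By triangularity, $\Gamma_{hf}=0$ unless $f<h$.

By (7), the vector $R^*=R_0+U\varepsilon_H$ has covariance matrix $S$ in the first model and $S'$ in the second. Let $(B,\Omega)$ be the corresponding model on $G$. Then
$$R=BR+(I-B)U\Gamma A_F+(I-B)R^*. \tag{9}$$
The last term has covariance matrix $\Omega$. Each $g_f$ is independent of all other errors. Hence both vectors follow models on $G^+$ with the required coefficients on $G$.

**Step 4: Conditioning and distance.** The covariance matrix of $A$ has spectrum in $[\tau^{-2},\tau^2]$. So does that of $R_0$, provided that $\|S-S'\|_F\le1-\tau_0^{-2}$. The map $(A,R_0)\mapsto(A,R)$ and its inverse have norm at most $1+\|U\|\le\tau$. Both observed covariance matrices therefore have spectrum in $[\tau^{-4},\tau^4]$. Multiplying the variables by $\tau^2$ places both models in $\mathcal M(G^+,\kappa)$.

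By invariance, $d$ can be computed on $(A,R_0)$, where it equals $\|S-S'\|_F$. ∎

### C.4 Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, let $c_1>0$ be a small constant depending on $\kappa_0$, and take $n_0$ sufficiently large. A construction with fewer than $n$ nodes can be padded with isolated variables of variance one.

**Case 1: $r\ge10$.** Set
$$k=\min\{\lfloor(r-2)/2\rfloor,\lfloor c_1n\rfloor\},\qquad s=\kappa^{c_1n}.$$
For $n\ge n_0$, we have $k\ge4$ and $s\ge s_0$, and $s^{-k/4}$ is small enough for Proposition 5. Apply that proposition to the two models of Proposition 4. The resulting graph has depth at most $2k+2\le r$. Its number of nodes is
$$O(k+\log s/\log\kappa)=O(c_1n),$$
which is at most $n$ for small $c_1$. The two models differ by one in a coefficient, and $d\le\kappa^{-c_1nk/4}$. Since $k=\Omega(r)$, the claim follows.

**Case 2: $1\le r\le9$.** Use the graph of Section C.3 with $G$ a single node. Let $M$ be one matrix from Lemma 1, with $\tau=\kappa^{1/8}$ and $\sigma=\kappa^{c_1n}$. The graph has depth one and, for small $c_1$, at most $n$ nodes. Equation (8) gives
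$$\sigma\le\|M_{HH}^{-1}\|=\|\operatorname{Cov}(A_H-\Gamma A_F)\|^{1/2}\le\tau(1+\|\Gamma\|).$$
Hence some entry satisfies $|\Gamma_{hf}|\ge(\sigma/\tau-1)/n\ge\sigma/(2n\tau)$.

Compare $R=R_0$ with $R=R_0+A_h/\Gamma_{hf}$, where $R_0$ is standard Gaussian and independent of $A$. By (9), the coefficient of $A_f$ changes from zero to one. For large $n$, we have $1/|\Gamma_{hf}|\le\tau_0-1$, so Step 4 of Section C.3 places both rescaled models in $\mathcal M(G^+,\kappa)$. Applying (1) with $|u|\le\tau/|\Gamma_{hf}|\le1$ gives
$$d\le6n\tau^2/\sigma\le\kappa^{-c_1n/2}\le\kappa^{-c_1nr/18}.$$

The final statement of the theorem follows by taking $r=\lfloor n/2\rfloor$. ∎

### C.5 Proof of Corollary 1

Let $\widehat\Sigma$ be the empirical second-moment matrix. Then
$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2=\frac{\|\Sigma\|_F^2+(\operatorname{tr}\Sigma)^2}{N}\le\frac{2n^2\kappa^2}{N}.$$
By Markov's inequality, $\|\widehat\Sigma-\Sigma\|_F\le\rho:=5n\kappa/\sqrt N$ with probability at least $0.9$.

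Consider all models in $\mathcal M(G,\kappa)$ whose covariance matrices are within $\rho$ of $\widehat\Sigma$ in Frobenius norm. On the event above, this set contains the true model. By Theorem 1, each coefficient ranges within an interval of length at most $2\rho(3\kappa^{3n/2})^r$ over this set. This proves the first claim and the upper bound on sample size. To compute intervals of this length, clip the eigenvalues of $\widehat\Sigma$ to $[1,\kappa]$ and center the intervals at the output of Algorithm 1. Clipping is a projection onto a convex set containing $\Sigma$, so it does not increase the error.

For the lower bound, take the two models of Theorem 3, enlarging $n_0$ so that $d\le1/2$. Let $\mu_i$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Then
$$\mathrm{KL}\bigl(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\bigr)=\tfrac12\sum_i\bigl(\mu_i-\log(1+\mu_i)\bigr)\le d^2/2 .$$
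By Pinsker's inequality, the two laws of $N$ samples are within $d\sqrt N/2$ in total variation. An estimator with the stated accuracy distinguishes the models with probability $0.9$, which requires total variation at least $0.8$. Hence $N\ge d^{-2}\ge\kappa^{2cnr}$. ∎
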